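# Strong and Weak Convergence Theorems for Resolvents of Accretive Operators with Nonsummable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iemoto and Takahashi proved strong and weak convergence of a resolvent iteration in a uniformly convex and uniformly smooth Banach space when its errors $e_n$ are absolutely summable. We obtain both conclusions for errors $e_n=a_n+s_n-s_{n+1}$ with $\sum\|a_n\|<\infty$ and $\sum\rho(\|s_n\|)<\infty$, where $\rho$ is the modulus of smoothness. They hold almost surely if martingale differences $m_n$ with $\sum\mathbb E\rho(\|m_n\|)<\infty$ are added. For deterministic errors in a finite-dimensional subspace of an infinite-dimensional Hilbert space, or of $L^p[0,1]$ with $2\le p<\infty$, our condition is also necessary for either conclusion to hold for all operators with a zero and all admissible parameters. In every $L^p$ space of dimension at least two, $1<p<\infty$, the resulting exponent $\min\{p,2\}$ is best possible.

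## 1. Introduction

Let $A$ be an $m$-accretive operator with a zero in a real Banach space $E$, and write $J_\lambda=(I+\lambda A)^{-1}$. The basic method for approximating a zero of $A$ is the proximal point algorithm
$$x_{n+1}=J_{\lambda_n}x_n+e_n,\qquad n=0,1,2,\dots,\tag{1}$$
where $e_n$ is the error made in step $n$. In a Hilbert space, (1) converges weakly if $\liminf\lambda_n>0$ and $\sum\|e_n\|<\infty$; see Rockafellar [15] and Brézis and Lions [4]. Kamimura and Takahashi [9, 10] studied variants of Halpern's type and of Mann's type. Iemoto and Takahashi [8] merged these into the scheme $x_0=x$,
$$x_{n+1}=\alpha_nx+\beta_nx_n+\gamma_nJ_{\lambda_n}x_n+e_n,\qquad n=0,1,2,\dots,\tag{2}$$
where $\alpha_n,\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$ and $\lambda_n>0$. Their Theorem 3.1 assumes that $E$ is uniformly convex and uniformly smooth and that $\sum\|e_n\|<\infty$. It gives strong convergence when $\sum\alpha_n=\infty$, $\alpha_n\to0$, $\beta_n\to0$ and $\lambda_n\to\infty$. It gives weak convergence when $\sum\alpha_n<\infty$ and
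$$\limsup_{n\to\infty}\beta_n<1,\qquad\liminf_{n\to\infty}\lambda_n>0.\tag{3}$$

The strong convergence part has since been improved. The requirements on $\beta_n$ and $\lambda_n$ were reduced to (3) by Wang and Cui [18] in Hilbert spaces. For $\beta_n=0$, Aoyama and Toyoda [1] did the same in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Boikanyo and Moroşanu [2] admitted errors with $\|e_n\|=o(\alpha_n)$ in Hilbert spaces. For recent quantitative work on related inexact schemes, see [6, 7]. Relative error criteria, as in [16], tie $e_n$ to the computed iterates and are not considered here.

The error conditions in [2, 4, 8, 15, 18] involve only the norms $\|e_n\|$. Among such conditions, summability cannot be weakened for (1), as the case $A=0$ shows. This leaves open the question of which error *sequences* are harmless when cancellation is taken into account.

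In this paper we prove both parts of the theorem of [8], under (3), for errors
$$e_n=a_n+(s_n-s_{n+1})+m_n.\tag{4}$$
Here it suffices that $\sum\|a_n\|<\infty$, $\sum\rho(\|s_n\|)<\infty$, and the $m_n$ are martingale differences with $\sum\mathbb E\rho(\|m_n\|)<\infty$ (Theorem 3.1). We then prove three converse results for deterministic errors.

- Suppose the errors lie in a finite-dimensional subspace of an infinite-dimensional Hilbert space or of $L^p[0,1]$, $2\le p<\infty$. Then our condition describes exactly the errors for which either part of the theorem remains true (Theorem 3.2).
- In every $L^p$ space of dimension at least two, $1<p<\infty$, the exponent in the resulting condition $\sum\|s_n\|^{\min\{p,2\}}<\infty$ cannot be raised, even for (1) with $\lambda_n=1$ (Theorem 3.3).
- In a Hilbert space of dimension at least two, if the operator may change from step to step, our condition is necessary for boundedness without any restriction on the span of the errors (Theorem 3.4).

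For example, let $e_n=(-1)^n(n+1)^{-a}v$ with $v\ne0$ in an infinite-dimensional Hilbert space. The theorem of [8] requires $a>1$. Its conclusions in fact hold for all operators and parameters precisely when $a>1/2$.

Several of our tools have earlier sources. Comparison with restarted exact orbits is due to Brézis and Lions [4]. Decompositions like (4) are classical in stochastic approximation [12]. The shift from $x_n$ to $x_n+s_n$ is used in the analysis of gradient methods with error feedback [17]. Martingale errors in a Hilbert space are routinely treated by the theorem of Robbins and Siegmund [14]; for finite-dimensional normed spaces see [3]. To our knowledge, the Banach space theorem and the converse results are new.

The last section applies the results to convex minimization with rounded iterates and to independent random errors.

## 2. Preliminaries

Throughout, $E$ is a real Banach space of dimension at least two. Its modulus of smoothness is
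$$\rho(t)=\sup\left\{\tfrac12(\|y+h\|+\|y-h\|)-1:\ \|y\|=1,\ \|h\|=t\right\}.$$
The space is uniformly smooth if $\rho(t)/t\to0$ as $t\downarrow0$. We assume this for the rest of the section. The duality mapping $J$, determined by $\langle y,Jy\rangle=\|y\|^2=\|Jy\|^2$, is then the derivative of $\frac12\|\cdot\|^2$ and is uniformly continuous on bounded sets.

We use the following facts from [11, Section 1.e]. The function $\rho$ is convex, $\rho(0)=0$ and $\rho(1)>0$. There is a constant $L\ge1$ such that
$$\rho(\sigma)/\sigma^2\le L\rho(\tau)/\tau^2\qquad(0<\tau\le\sigma).\tag{5}$$
In $L^p$, $1<p<\infty$, we have $\rho(t)\le c_pt^{\min\{p,2\}}$, and in a Hilbert space $\rho(t)\le t^2/2$. By (5) and convexity, the constant $C_0=L/\rho(1)$ satisfies
$$\min\{t,t^2\}\le C_0\rho(t)\qquad(t\ge0).\tag{6}$$

There is also a constant $C_1$ such that
$$\|z+h\|^2\le\|z\|^2+2\langle h,Jz\rangle+C_1(1+\|z\|)\rho(\|h\|)\qquad(z\in E,\ \|h\|\le1).\tag{7}$$
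For $z=0$ this follows from (6). For $z\ne0$, the definition of $\rho$ and the bound $\|z\|\|z-h\|\ge\|z\|^2-\langle h,Jz\rangle$ give
$$\|z\|(\|z+h\|-\|z\|)\le\langle h,Jz\rangle+2\|z\|^2\rho(\|h\|/\|z\|).$$
Hence
$$\|z+h\|^2\le\|z\|^2+2\langle h,Jz\rangle+4\|z\|^2\rho(\|h\|/\|z\|)+\|h\|^2.$$
The quantity $\|z\|^2\rho(\|h\|/\|z\|)$ is at most $\|z\|\rho(\|h\|)$ if $\|z\|\ge1$, and at most $L\rho(\|h\|)$ otherwise. Together with (6), this proves (7).

An operator $A\subset E\times E$ is accretive if $\langle v-v',J(y-y')\rangle\ge0$ for all $(y,v),(y',v')\in A$. Equivalently, $\|y-y'\|\le\|y-y'+t(v-v')\|$ for all such pairs and all $t>0$. It is $m$-accretive if, in addition, $I+\lambda A$ is onto for every $\lambda>0$. In that case $A^{-1}0$ is closed.

Following Bruck [5], we call $T:E\to E$ *firmly nonexpansive* if
$$\|Ty-Ty'\|^2\le\langle y-y',J(Ty-Ty')\rangle\qquad(y,y'\in E).$$
For $m$-accretive $A$ and $\beta\in[0,1]$, the mapping $\beta I+(1-\beta)J_\lambda$ is firmly nonexpansive. To see this, put $d=y-y'$, $w=J_\lambda y-J_\lambda y'$ and $w_t=w+t(d-w)$. By accretivity, the convex function $t\mapsto\|w_t\|^2$ on $[0,\infty)$ is smallest at $0$, so it is nondecreasing. Differentiating at $\beta$ gives $\langle d-w,Jw_\beta\rangle\ge0$. The claim follows because $d-w_\beta=(1-\beta)(d-w)$.

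For a Banach space $X$, which may be $\mathbb R$ or $\mathbb C$, we define the linear space of sequences
$$\mathcal D(X)=\Big\{\{a_n+s_n-s_{n+1}\}:\ a_n,s_n\in X,\ \sum\|a_n\|<\infty,\ \sum\|s_n\|^2<\infty\Big\}.$$

## 3. Main Theorems

We study (2) with deterministic $A$, $x$ and parameters. The errors may be random. We say that $\{e_n\}$ satisfies **condition (E)** if it has a decomposition (4) with the following properties. For some filtration $\{\mathcal F_n\}$, the vector $s_n$ is strongly $\mathcal F_n$-measurable, $a_n$ and $m_n$ are strongly $\mathcal F_{n+1}$-measurable, and $m_n$ is integrable. Moreover, almost surely,
$$\sum_n\big(\|a_n\|+\rho(\|s_n\|)-\varepsilon\alpha_n\big)^+<\infty\quad\text{for every }\varepsilon>0,\tag{E1}$$
$$\mathbb E[m_n\mid\mathcal F_n]=0\ \text{ for all }n,\qquad\sum_n\mathbb E[\rho(\|m_n\|)\mid\mathcal F_n]<\infty.\tag{E2}$$
Deterministic errors correspond to a one-point probability space and $m_n=0$. Condition (E1) holds whenever $\|a_n\|+\rho(\|s_n\|)$ is the sum of a summable sequence and a sequence that is $o(\alpha_n)$.

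We begin with two known lemmas.

**Lemma 3.1** (Reich [13]). *Let $E$ be uniformly smooth and let $A$ be $m$-accretive with $A^{-1}0\neq\emptyset$. Then $Px=\lim_{t\to\infty}J_tx$ exists in norm for each $x\in E$, and $P$ is the sunny nonexpansive retraction onto $A^{-1}0$.*

**Lemma 3.2** (Xu [19]). *Let $B$ be a bounded subset of a uniformly convex space. There is a continuous, strictly increasing function $g$ on $[0,\infty)$ with $g(0)=0$ such that*
$$\|\tfrac12(y+z)\|^2\le\tfrac12\|y\|^2+\tfrac12\|z\|^2-\tfrac14g(\|y-z\|)\qquad(y,z\in B).$$

The next lemma concerns the scheme without errors. Part (ii) is contained in [8]. Part (i) is essentially known (compare [1, 18]), and we include a short proof.

**Lemma 3.3.** *Let $E$ be uniformly convex and uniformly smooth, let $A$ be $m$-accretive with $A^{-1}0\ne\emptyset$, and assume (3). Let $k\ge1$, $u_k\in E$ and*
$$u_{n+1}=\alpha_nx+\beta_nu_n+\gamma_nJ_{\lambda_n}u_n\qquad(n\ge k).$$

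(i) *If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $u_n\to Px$ in norm.*

(ii) *If $\sum\alpha_n<\infty$, then $\{u_n\}$ converges weakly to a zero of $A$.*

*Proof.* The sequence $\{u_n\}$ is the tail of a sequence (2) in which only $e_{k-1}$ may be nonzero. So (ii) follows from [8, Theorem 3.1(ii)], as stated in the Introduction.

For (i), put $z=Px$, $y_n=J_{\lambda_n}u_n$ and $c_n=2\langle x-z,J(u_{n+1}-z)\rangle$. These sequences are bounded, since $\|u_{n+1}-z\|\le\max\{\|x-z\|,\|u_n-z\|\}$. Accretivity gives $\|y_n-z\|\le\|\frac12(y_n+u_n)-z\|$. By Lemma 3.2,
$$\|y_n-z\|^2\le\|u_n-z\|^2-\tfrac12g(\|u_n-y_n\|).$$
Using $\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle$ and convexity, we get
$$\|u_{n+1}-z\|^2\le(1-\alpha_n)\|u_n-z\|^2+\alpha_nc_n-\tfrac12\gamma_ng(\|u_n-y_n\|).\tag{8}$$

Let $\varepsilon>0$. Suppose that the last two terms of (8) have sum greater than $\varepsilon\alpha_n$ along a subsequence. Along it, $c_n>\varepsilon$. Also $u_n-y_n\to0$ along it, because $\alpha_n\to0$ and $\liminf\gamma_n>0$. Thus $u_{n+1}-y_n\to0$, and $v_n=(u_n-y_n)/\lambda_n\in Ay_n$ tends to $0$. For each $t>0$, accretivity yields
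$$\langle x-J_tx,J(y_n-J_tx)\rangle\le t\langle v_n,J(y_n-J_tx)\rangle\to0.$$
Let $t\to\infty$ and use Lemma 3.1 and the uniform continuity of $J$. We obtain $\limsup c_n\le0$ along the subsequence, a contradiction.

Hence $\|u_{n+1}-z\|^2\le(1-\alpha_n)\|u_n-z\|^2+\varepsilon\alpha_n$ for large $n$. Since $\sum\alpha_n=\infty$, it follows that $\limsup\|u_n-z\|^2\le\varepsilon$. ∎

The key estimate is part (b) below. It shows that a telescoping error costs $\rho(\|s\|)$ rather than $\|s\|$.

**Lemma 3.4.** *Let $E$ be uniformly smooth and let $\varepsilon>0$. Put*
$$V(z)=(\varepsilon^2+\|z\|^2)^{1/2}-\varepsilon,\qquad V'(z)=(\varepsilon^2+\|z\|^2)^{-1/2}Jz.$$
*There is $C\ge1$, depending only on $E$ and $\varepsilon$, with the following properties.*

(a) *$V(z+h)\le V(z)+\langle h,V'(z)\rangle+C\rho(\|h\|)$ for all $z,h\in E$.*

(b) *If $\alpha\in[0,1]$ and $\|w\|^2\le(1-\alpha)\langle z-s,Jw\rangle$, then*
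$$V(w+s)\le(1-\alpha/3)V(z)+C\rho(\|s\|).$$

*Proof.* The function $V$ is convex and $1$-Lipschitz, $V(0)=0$, and $\|V'(z)\|\le1$. We use the inequality
$$\sqrt{a+b}\le\sqrt a+\frac{b}{2\sqrt a}\qquad(a>0,\ a+b\ge0).\tag{9}$$

(a) For $\|h\|\le1$, combine (7) and (9), noting that $(1+\|z\|)(\varepsilon^2+\|z\|^2)^{-1/2}$ is bounded. For $\|h\|>1$, (6) gives
$$V(z+h)-V(z)-\langle h,V'(z)\rangle\le2\|h\|\le2C_0\rho(\|h\|).$$

(b) The hypothesis implies
$$\|w\|\le(1-\alpha)\|z-s\|,\qquad\langle z-s,Jw\rangle\ge(1+\alpha)\|w\|^2.$$
Put $\kappa=1-\alpha/3\in[2/3,1]$. Then $(1+2\alpha)\kappa^2\ge(1+2\alpha)(1-2\alpha/3)\ge1$, and so
$$\|w\|^2+2\langle s,Jw\rangle\le2\|z\|\|w\|-(1+2\alpha)\|w\|^2\le\frac{\|z\|^2}{1+2\alpha}\le\|\kappa z\|^2.$$
If $\|s\|\le1$, then (7) gives
$$\|w+s\|^2\le\|\kappa z\|^2+C_1(2+\|z\|)\rho(\|s\|).$$
By (9), $V(w+s)\le V(\kappa z)+C_1(1+1/\varepsilon)\rho(\|s\|)$. If $\|s\|>1$, then $\|w+s\|\le\|\kappa z\|+2\|s\|$, and hence $V(w+s)\le V(\kappa z)+2C_0\rho(\|s\|)$. In both cases we finish with $V(\kappa z)\le\kappa V(z)$. ∎

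The following comparison with exact orbits needs neither uniform convexity nor any condition on the parameters.

**Lemma 3.5.** *Let $E$ be uniformly smooth, let $T_n:E\to E$ be firmly nonexpansive, and put $S_ny=\alpha_nx+(1-\alpha_n)T_ny$ with $\alpha_n\in[0,1]$. Let $x_0\in E$ and $x_{n+1}=S_nx_n+e_n$, where $\{e_n\}$ satisfies (E). Then, almost surely, for every $\delta>0$ there are $k\ge1$ and $\{u_n\}_{n\ge k}$ such that*
$$u_{n+1}=S_nu_n\quad\text{and}\quad\|x_n-u_n\|\le\delta\qquad(n\ge k).$$

*Proof.* Fix $\varepsilon>0$ and take $V$ and $C$ from Lemma 3.4. For $k\ge1$, define $u_k=x_k+s_k$ and $u_{n+1}=S_nu_n$. For $n\ge k$, put
$$z_n=x_n+s_n-u_n,\qquad w_n=S_nx_n-S_nu_n.$$
Both vectors are $\mathcal F_n$-measurable, and $z_k=0$. By (4) and firm nonexpansiveness,
$$z_{n+1}=w_n+s_n+m_n+a_n,\qquad\|w_n\|^2\le(1-\alpha_n)\langle z_n-s_n,Jw_n\rangle.$$
Set
$$\xi_n=\langle m_n,V'(w_n+s_n)\rangle,\qquad b_n=\big(C\|a_n\|+C\rho(\|s_n\|)-\varepsilon\alpha_n/3\big)^++C\rho(\|m_n\|).$$
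The $\xi_n$ depend on $k$, but the $b_n$ do not. The two parts of Lemma 3.4 give
$$V(z_{n+1})-\varepsilon\le(1-\alpha_n/3)(V(z_n)-\varepsilon)+b_n+\xi_n.$$
Therefore, for $n>k$,
$$V(z_n)\le\varepsilon+\sum_{i=k}^{n-1}\pi_i(b_i+\xi_i),\qquad\pi_i=\prod_{i<l<n}(1-\alpha_l/3).$$
The weights $\pi_i$ are nonnegative and nondecreasing, and $\pi_{n-1}=1$. So $\sum_i\pi_i\xi_i$ is a convex combination of the sums $\sum_{i=j}^{n-1}\xi_i$, $k\le j<n$. Put $M_k=\sup_{n\ge k}|\sum_{i=k}^n\xi_i|$. Since $\|z\|\le V(z)+\varepsilon$, we obtain
$$\sup_{n\ge k}\|x_n-u_n\|\le2\varepsilon+\sup_{n\ge k}\|s_n\|+\sum_{i\ge k}b_i+2M_k.\tag{10}$$
By (E1) and (6), $s_n\to0$ almost surely. If $m_n=0$ for all $n$, then (10) and (E1) already complete the proof.

In general, fix $K>0$ and let $I_n$ be the indicator of the $\mathcal F_n$-measurable event
$$\sum_{i\le n}\mathbb E[\rho(\|m_i\|)\mid\mathcal F_i]\le K.$$
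Then $r_k=\sum_{n\ge k}\mathbb E[I_n\rho(\|m_n\|)]$ is at most $K$ and tends to $0$. The $I_n\xi_n$ are martingale differences with $|I_n\xi_n|\le I_n\|m_n\|$. Split them according to whether $\|m_n\|\le1$, and subtract from each part its conditional expectation. Apply Doob's $L^2$ inequality to the first parts and the triangle inequality to the second parts. By (6),
$$\mathbb E\sup_{n\ge k}\Big|\sum_{i=k}^nI_i\xi_i\Big|\le2(C_0r_k)^{1/2}+2C_0r_k\to0.$$
By (E2), the probability that all $I_n$ equal $1$ tends to $1$ as $K\to\infty$. Hence $M_k\to0$ in probability, and $\sum\rho(\|m_n\|)<\infty$ almost surely.

It follows that the right side of (10) tends to $2\varepsilon$ almost surely along a subsequence of $k$. Applying this with $\varepsilon=1,1/2,1/3,\dots$ proves the lemma. ∎

We can now prove the convergence theorem.

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, and let $A$ be $m$-accretive with $A^{-1}0\ne\emptyset$. Let $\{x_n\}$ be generated by (2). Assume (3) and condition (E). Then the following hold almost surely.*

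(i) *If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $\{x_n\}$ converges strongly to $Px$, where $P$ is the sunny nonexpansive retraction onto $A^{-1}0$.*

(ii) *If $\sum\alpha_n<\infty$, then $\{x_n\}$ converges weakly to a zero of $A$.*

*Proof.* Let $T_n=(\beta_nI+\gamma_nJ_{\lambda_n})/(1-\alpha_n)$, with $T_n=I$ if $\alpha_n=1$. These mappings are firmly nonexpansive by Section 2. Fix an outcome for which Lemma 3.5 holds. For each $\delta>0$, let $\{u_n^\delta\}$ be an exact orbit with $\|x_n-u_n^\delta\|\le\delta$ for large $n$.

(i) By Lemma 3.3, $u^\delta_n\to Px$. Hence $\limsup\|x_n-Px\|\le\delta$ for every $\delta>0$.

(ii) By Lemma 3.3, $\{u_n^\delta\}$ converges weakly to some $v_\delta\in A^{-1}0$. Weak lower semicontinuity of the norm gives $\|v_\delta-v_{\delta'}\|\le\delta+\delta'$. So $v_\delta$ converges to some $v\in A^{-1}0$ as $\delta\downarrow0$, and $\|v_\delta-v\|\le\delta$. For $h\in E^*$ we get $\limsup|\langle x_n-v,h\rangle|\le2\delta\|h\|$. Since $\delta$ is arbitrary, $\{x_n\}$ converges weakly to $v$. ∎

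We turn to necessity. For a finitely supported sequence $\varphi$, write
$$N(\varphi)=\max\Big\{\sup_n\|\varphi_n\|,\ \Big(\sum_{n\ge1}\|\varphi_n-\varphi_{n-1}\|^2\Big)^{1/2}\Big\}.$$

**Lemma 3.6.** *Let $\{e_n\}$ be a sequence in a real Hilbert space $H$, and let $k\ge1$. Suppose that $|\sum\langle e_n,\varphi_n\rangle|\le MN(\varphi)$ for all finitely supported $\varphi$ that vanish for $n<k$. Then $\{e_n\}\in\mathcal D(H)$.*

*Proof.* The map $\varphi\mapsto(\{\varphi_n\},\{\varphi_n-\varphi_{n-1}\})$ embeds these sequences isometrically in $c_0(H)\oplus_\infty\ell^2(H)$. By the Hahn–Banach theorem, there are $a\in\ell^1(H)$ and $s\in\ell^2(H)$ such that
$$\sum\langle e_n,\varphi_n\rangle=\sum\langle a_n,\varphi_n\rangle+\sum\langle s_n,\varphi_n-\varphi_{n-1}\rangle.$$
Thus $e_n=a_n+s_n-s_{n+1}$ for $n\ge k$. The first $k$ terms can be absorbed into $a$. ∎

A resolvent of a rotation generator turns the plane in one direction only. The next lemma shows that such one-way turns are enough to detect every sequence outside $\mathcal D(\mathbb C)$.

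**Lemma 3.7.** *Let $\{\epsilon_n\}$ be a complex sequence not in $\mathcal D(\mathbb C)$. For every $k\ge1$ and $K>0$ there are $l\ge k$ and real numbers $\theta_{k-1}<\theta_k<\dots<\theta_l$ such that*
$$\sum_{n=k}^l(\theta_n-\theta_{n-1})^2\le1,\qquad\Big|\sum_{n=k}^l\epsilon_n\exp(-i\theta_n)\Big|>K.$$

*Proof.* Suppose this fails for some $k$ and $K$. Let $\varphi$ be a real sequence supported in an interval $[k,l]$, with $N(\varphi)\le1/10$. Define $\Theta_{k-1}=0$ and
$$\Theta_n-\Theta_{n-1}=h_n:=4|\varphi_n-\varphi_{n-1}|+2^{-n}/10\qquad(k\le n\le l).$$
Then $\sum h_n^2\le1/4$. Put $\psi_n=\arcsin(\varphi_n\cos\Theta_n)$. The increments of $\varphi_n\cos\Theta_n$ have modulus at most $h_n/4+h_n/10$, and $\arcsin$ is $2$-Lipschitz on $[-1/10,1/10]$. Hence $|\psi_n-\psi_{n-1}|<h_n$.

Both sequences $\Theta_n\pm\psi_n$ are therefore strictly increasing, with increments at most $2h_n$. So both are admissible choices of $\theta_n$. Since
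$$\exp(-i(\Theta_n-\psi_n))-\exp(-i(\Theta_n+\psi_n))=2i\exp(-i\Theta_n)\,\varphi_n\cos\Theta_n,$$
we obtain
$$\Big|\sum\epsilon_n\varphi_n\exp(-i\Theta_n)\cos\Theta_n\Big|\le K.$$
The same argument works with $\sin\Theta_n$ in place of $\cos\Theta_n$. As $\exp(-i\Theta_n)(\cos\Theta_n+i\sin\Theta_n)=1$, it follows that $|\sum\epsilon_n\varphi_n|\le2K$. Lemma 3.6, applied to the real and imaginary parts, now gives $\{\epsilon_n\}\in\mathcal D(\mathbb C)$, a contradiction. ∎

**Theorem 3.2.** *Let $E$ be an infinite-dimensional Hilbert space or $L^p[0,1]$ with $2\le p<\infty$. Let $\{e_n\}$ be a deterministic sequence in a finite-dimensional subspace $W$ of $E$. The following are equivalent.*

(a) *$\{e_n\}\in\mathcal D(E)$.*

(b) *The sequence (2) converges strongly for every $m$-accretive $A$ with a zero, every $x$, and all parameters satisfying (3), $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

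(c) *The sequence (2) converges weakly for every $m$-accretive $A$ with a zero, every $x$, and all parameters satisfying (3) and $\sum\alpha_n<\infty$.*

*If (a) fails, then in each of (b) and (c) the sequence $\{x_n\}$ can be made unbounded with $A$ linear, $x=0$, $\beta_n=0$ and $\lambda_n\to\infty$. In (c) one can also take $\alpha_n=0$.*

*Proof.* In these spaces $\rho(t)=O(t^2)$, so Theorem 3.1 shows that (a) implies (b) and (c). Assume that (a) fails.

*Step 1: a bad direction.* The functionals $h\in W^*$ with $\{h(e_n)\}\in\mathcal D(\mathbb R)$ form a subspace $Z$ of $W^*$. It is proper, since otherwise (a) would follow coordinate by coordinate. Choose $v\in W\setminus\{0\}$ annihilated by $Z$. Then every real-linear map $G:E\to\mathbb C$ satisfies
$$G(v)\ne0\ \Longrightarrow\ \{G(e_n)\}\notin\mathcal D(\mathbb C).\tag{11}$$

*Step 2: a family of operators.* We construct bounded real-linear maps $G_j:E\to\mathbb C$, $j\ge1$, with $G_j(v)\ne0$ and the following property. For any numbers $\omega_j>0$ there is a linear $m$-accretive operator whose resolvents satisfy
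$$G_j(J_\lambda y)=\frac{G_j(y)}{1-i\lambda\omega_j}\qquad(y\in E,\ \lambda>0,\ j\ge1).\tag{12}$$
It suffices to treat $L^p[0,1]$. Indeed, an infinite-dimensional Hilbert space has a subspace that contains $v$ and is isometric to $L^2[0,1]$, and we let the operator vanish on its orthogonal complement.

Partition $\{v\ne0\}$ into sets $\Omega_j$, $j\ge1$, of positive measure. If $f\in L^p(\Omega_j)$ has norm one and is nonzero almost everywhere, put $F(t)=\int_{\Omega_j\cap[0,t]}|f|^p$. Then $h\mapsto f\cdot(h\circ F)$ is a linear isometry of $L^p[0,1]$ onto $L^p(\Omega_j)$ that sends $1$ to $f$. The same construction applies to the normalized cosine on $\mathbb T=\mathbb R/2\pi\mathbb Z$. So there is a surjective linear isometry $U_j:L^p(\Omega_j)\to L^p(\mathbb T)$ that sends $v|_{\Omega_j}$ to a positive multiple of the cosine. Define
$$G_j(y)=\int_0^{2\pi}U_j(y|_{\Omega_j})(\theta)\exp(i\theta)\,d\theta.$$
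Then $G_j(v)\ne0$.

The operator $D=d/d\theta$ with domain $W^{1,p}(\mathbb T)$ is $m$-accretive, and
$$(I+\lambda D)^{-1}f(\theta)=\int_0^\infty\exp(-t)f(\theta-\lambda t)\,dt.$$
Let $A$ be the $\ell^p$-direct sum of the operators $\omega_jU_j^{-1}DU_j$ and the zero operator on $L^p(\{v=0\})$. Its resolvents are direct sums of linear contractions, so $A$ is $m$-accretive. The last formula gives (12).

*Step 3: the parameters.* By (11) and Lemma 3.7, we can choose successive intervals $[k_j,l_j]$ with $k_{j+1}>l_j+j$, and phases $\theta^j_n$ as in that lemma, such that
$$\Big|\sum_{n=k_j}^{l_j}G_j(e_n)\exp(-i\theta^j_n)\Big|>j\|G_j\|.\tag{13}$$
For $n\in[k_j,l_j]$, put $h_n=\theta_n^j-\theta_{n-1}^j\in(0,1]$ and $\lambda_n=(\tan h_n)/\omega_j$. Here $\omega_j$ is chosen so small that $\lambda_n\ge n+1$ on this interval. For all other $n$, put $\lambda_n=n+1$.

Take $A$ from Step 2, $x=0$ and $\beta_n=0$. For (c), take $\alpha_n=0$. For (b), take $\alpha_n=1/j$ when $l_j<n\le l_j+j$, and $\alpha_n=0$ otherwise.

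*Step 4: unboundedness.* Fix $j$ and put $\zeta_n=\exp(-i\theta^j_{n-1})G_j(x_n)$ for $k_j\le n\le l_j+1$. Since $(1-i\tan h)^{-1}=\exp(ih)\cos h$, formula (12) gives
$$\zeta_{n+1}=\zeta_n\cos h_n+G_j(e_n)\exp(-i\theta_n^j)\qquad(k_j\le n\le l_j).$$
The sum in (13) therefore equals
$$\zeta_{l_j+1}-\zeta_{k_j}+\sum_{n=k_j}^{l_j}(1-\cos h_n)\zeta_n.$$
Its modulus is at most $\frac52\|G_j\|\sup_n\|x_n\|$. Hence $\sup_n\|x_n\|\ge2j/5$ for every $j$, and both (b) and (c) fail. ∎

**Remark 1.** The parameters in this proof satisfy the original hypotheses of [8]. Thus Theorem 3.2 also characterizes the admissible errors, with finite-dimensional span in these spaces, for the theorem of [8] itself.

Convergence of $\sum e_n$ together with $\sum\|e_n\|^2<\infty$ is not enough. For $e_n=n^{-1}\cos(n^{1/3})v$ with $n\ge1$ and $v\ne0$, both series converge. The bounded sequence $\varphi_n=\cos(n^{1/3})$ has square summable increments, but $\sum\varphi_ne_n$ diverges. Summation by parts shows that $\{e_n\}\notin\mathcal D(E)$.

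Next we show that the modulus of smoothness gives the correct exponent, already in dimension two and with constant parameters.

**Theorem 3.3.** *Let $E=L^p(\mu)$ have dimension at least two, where $1<p<\infty$, and put $r=\min\{p,2\}$. For a nonincreasing positive sequence $\{\eta_n\}$, the following are equivalent.*

(a) *$\sum\eta_n^r<\infty$.*

(b) *The sequence $x_{n+1}=J_1x_n+e_n$ converges weakly for every $m$-accretive operator with a zero, every $x_0$, and every convergent series $\sum e_n$ with $\|\sum_{i\ge n}e_i\|\le\eta_n$ for all $n$.*

*Proof.* If (a) holds, apply Theorem 3.1(ii) with $s_n=\sum_{i\ge n}e_i$. Now suppose that $\sum\eta_n^r=\infty$. Passing to a smaller nonincreasing sequence with the same property, we may assume that $\eta_n\le1$ and $\eta_n\to0$.

*Step 1: reduction to a plane.* Two disjointly supported unit vectors $f_1,f_2$ span a subspace $Y$ isometric to $\ell_p^2$. It is the range of the norm-one projection $\Pi f=\sum_{i=1}^2\langle f,Jf_i\rangle f_i$. If $B$ is $m$-accretive in $Y$, put
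$$A=\{(u,v+z):(u,v)\in B,\ z\in\ker\Pi\}.$$
For $u\in Y$, the functional $Ju$ equals $(Ju)\circ\Pi$ by smoothness, so it annihilates $\ker\Pi$. Hence $A$ is $m$-accretive in $E$, with resolvents $(I+\lambda B)^{-1}\Pi$. It is therefore enough to work in $Y$.

Choose coordinates on $Y$ in which
$$\|(t,y)\|^p=\begin{cases}|t|^p+|y|^p,&p\le2,\\ \frac12(|t+y|^p+|t-y|^p),&p>2.\end{cases}$$
Both coordinate vectors have norm one, and $\|(t,y)\|\ge(|t|^r+|y|^r)^{1/r}$.

*Step 2: the operator.* Let $\nu$ be the normal cone operator of $[-1,1]$, let $c=1/64$, and put $\Phi(t,y)=c|y|^r(t-\operatorname{sgn}y)$. On $[-1,1]^2$ define
$$B(t,y)=\big(\Phi(t,y)+\nu(t)\big)\times\big(y+\nu(y)\big).$$
The origin is a zero of $B$. Solving first for $y$ and then for $t$ shows that $I+\lambda B$ is onto for every $\lambda>0$.

To check accretivity, let $(\tau,\chi)\ne0$ be the difference of two points of the square. Let $(a,b)$ be its norming functional of norm one. Then $|a|,|b|\le1$, and so $a\tau\ge0$ and $b\chi\ge0$. Also $a=0$ if $\tau=0$, and $b=0$ if $\chi=0$. Thus the terms involving $\nu$ contribute a nonnegative amount.

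The function $\Phi$ is $C^1$ on the square, with $\partial_t\Phi=c|y|^r$ and $|\partial_y\Phi|\le4c|y|^{r-1}$. Integrating along the segment between the two points, we see that it suffices to prove
$$c|a||y|^{r-1}\big(|y||\tau|-4|\chi|\big)+b\chi\ge0\qquad(|y|\le1).\tag{14}$$
Put $M=\max\{|\tau|,|\chi|\}$. If the first term of (14) is negative, then $|y|\le4|\chi|/M$, and that term is at least $-16c|\chi|^rM^{1-r}$. On the other hand, concavity of the $r$-th root gives
$$b\chi\ge(|\tau|^r+|\chi|^r)^{1/r}-|\tau|\ge\tfrac1r(2M^r)^{1/r-1}|\chi|^r\ge\tfrac14|\chi|^rM^{1-r}.$$
This proves (14), so $B$ is $m$-accretive. On the square,
$$J_1(t,y)=\Big(\frac{t+c|y/2|^r\operatorname{sgn}y}{1+c|y/2|^r},\ \frac y2\Big).\tag{15}$$

*Step 3: the errors.* Put $\delta_k=\eta_{3k+3}$ for $k\ge0$. By monotonicity, $\sum\delta_k^r=\infty$. For signs $\sigma_k$ to be chosen, define
$$y_0=0,\qquad(y_{3k+1},y_{3k+2},y_{3k+3})=\sigma_k\delta_k(1,-\tfrac12,-\tfrac12),\qquad e_n=(0,\,y_{n+1}-y_n/2).$$
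The series $\sum e_n$ converges to $0$. Its tails at $n=3k+1$, $3k+2$ and $3k+3$ have norms $\delta_k$, $0$ and $\delta_k/4$. So the required bounds hold.

Start at $x_0=0$. By (15), $x_n=(t_n,y_n)$ with $|t_n|\le1$. Put $q_k=c(\delta_k/2)^r$ and $\vartheta=2^{1-r}<1$. Three applications of (15) give
$$t_{3k+4}-t_{3k+1}=q_k\big[(1-\vartheta)\sigma_k-(1+\vartheta)t_{3k+1}\big]+O(q_k^2),\tag{16}$$
with an absolute constant in the remainder. Let $t^*=(1-\vartheta)/4$. For all large $k$, (16) shows that
$$\sigma_kt_{3k+1}\le t^*\ \Longrightarrow\ \sigma_k(t_{3k+4}-t_{3k+1})\ge t^*q_k.$$
Keep the sign equal to $\sigma$ until $\sigma t_{3k+1}>t^*$, then reverse it, and repeat. Each stage ends because $\sum q_k=\infty$. Hence $t_n>t^*$ and $t_n<-t^*$ both occur infinitely often, and $\{x_n\}$ does not converge weakly. ∎

**Remark 2.** The same operator shows that the allowance $\rho(\|s_n\|)=o(\alpha_n)$ in Theorem 3.1(i) cannot be replaced by $O(\alpha_n)$. Take $x=0$, $\beta_n=0$, $\lambda_n=1$ and $\sigma_k=1$. Let $\alpha_0=0$ and $\alpha_n=\delta_k^r$ for $3k+1\le n\le3k+3$. Add $a_n=(0,\alpha_ny_n/2)$ to the errors, so that $\|a_n\|=o(\alpha_n)$ and the second coordinates are unchanged. Then (16) acquires the extra term $-3\delta_k^rt_{3k+1}$. If $t_n\to0$, the increments in (16) would eventually exceed $t^*q_k$, which is impossible. So $\{x_n\}$ does not converge to $Px=0$.

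Finally, we show that Lemma 3.5 with $\alpha_n=0$ is exact for all deterministic errors in a Hilbert space.

**Theorem 3.4.** *Let $H$ be a Hilbert space of dimension at least two, and let $\{e_n\}\subset H$. Then $\{e_n\}\in\mathcal D(H)$ if and only if every sequence $x_{n+1}=T_nx_n+e_n$ is bounded whenever the $T_n$ are firmly nonexpansive and have a common fixed point.*

*Proof.* Exact orbits are bounded when there is a common fixed point. So Lemma 3.5 gives boundedness when $\{e_n\}\in\mathcal D(H)$.

Suppose that $\{e_n\}\notin\mathcal D(H)$. We claim that for all $k\ge1$ and $K>0$ there are $l\ge k$ and unit vectors $f_k,\dots,f_{l+1}$ with
$$\sum_{n=k}^l\|f_{n+1}-f_n\|^2\le1,\qquad\Big|\sum_{n=k}^l\langle e_n,f_{n+1}\rangle\Big|>K.\tag{17}$$
Assume that this fails for some $k$ and $K$. Fix orthonormal vectors $b,b'$, and let $\varphi$ be supported in an interval $[k,l]$ with $N(\varphi)\le1/2$. If every $\varphi_n$ is orthogonal to $b$, then both choices
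$$f_{n+1}=\varphi_n\pm(1-\|\varphi_n\|^2)^{1/2}b$$
satisfy the first condition in (17). Averaging them gives $|\sum\langle e_n,\varphi_n\rangle|\le K$. A general $\varphi$ is the sum of its component orthogonal to $b$ and its component along $b$, and the latter is orthogonal to $b'$. So the bound $2K$ holds in general. This contradicts Lemma 3.6 and proves the claim.

Choose successive disjoint intervals $[k,l+1]$ as in (17), with $K\to\infty$. On them put $T_ny=\langle y,f_n\rangle f_n$, and elsewhere put $T_n=I$. For $k\le n\le l$, the numbers $\zeta_n=\langle x_n,f_n\rangle$ satisfy
$$\zeta_{n+1}=\big(1-\tfrac12\|f_{n+1}-f_n\|^2\big)\zeta_n+\langle e_n,f_{n+1}\rangle.$$
Summing as in Step 4 of the proof of Theorem 3.2 gives $K\le\frac52\sup_n\|x_n\|$. Hence $\{x_n\}$ is unbounded. ∎

**Remark 3.** For a single operator, we have not determined the exact class of admissible errors when their span is infinite-dimensional, or when $E=L^p$ with $p<2$.

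## 4. Applications

Let $H$ be a real Hilbert space of dimension at least two. Let $f:H\to(-\infty,\infty]$ be a proper, lower semicontinuous convex function that attains its minimum. Then $\partial f$ is $m$-accretive, and the retraction $P$ of Lemma 3.1 is the metric projection onto $\operatorname{argmin}f$.

Suppose that each iterate must be rounded by a mapping $Q_n:H\to H$ with $\|Q_ny-y\|\le\eta_n$ for all $y$. If the rounding residuals in (1) are discarded, convergence can fail whenever $\sum\eta_n=\infty$. To see this, take $f=0$ and $Q_ny=y+\eta_nv$ with $\|v\|=1$. Instead we carry each residual to the next step, as in the error feedback method [17]:
$$\begin{cases}x_0=x,\quad s_0=0,\\[2pt] y_n=\operatorname*{argmin}_{z\in H}\Big\{f(z)+\dfrac1{2\lambda_n}\|z-x_n\|^2\Big\},\\[4pt] p_n=\alpha_nx+\beta_nx_n+\gamma_ny_n+s_n,\\[2pt] x_{n+1}=Q_{n+1}p_n,\quad s_{n+1}=p_n-x_{n+1}.\end{cases}\tag{18}$$

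**Theorem 4.1.** *Let $\{x_n\}$ be generated by (18), and assume (3).*

(i) *Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that either $\sum\eta_n^2<\infty$ or $\eta_n^2=o(\alpha_n)$. Then $\{x_n\}$ converges strongly to the minimizer of $f$ nearest to $x$.*

(ii) *Suppose that $\sum\alpha_n<\infty$ and $\sum\eta_n^2<\infty$. Then $\{x_n\}$ converges weakly to a minimizer of $f$.*

*Proof.* The scheme (18) is (2) with $A=\partial f$ and $e_n=s_n-s_{n+1}$. Since $\rho(\|s_n\|)\le\eta_n^2/2$, condition (E) holds and Theorem 3.1 applies. ∎

Our second application is a three-series criterion for the iteration (2).

**Theorem 4.2.** *Let $E$ be as in Theorem 3.2, and let $e_n$ be independent random vectors in a fixed finite-dimensional subspace of $E$. Put $e_n'=e_n1_{\{\|e_n\|\le1\}}$ and $\mu_n=\mathbb Ee_n'$. The following are equivalent.*

(a) *For each $m$-accretive $A$ with a zero, each $x$, and each choice of parameters satisfying (3) and $\sum\alpha_n<\infty$, the sequence (2) almost surely converges weakly to a zero of $A$.*

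(b) *$\sum\mathbb P(\|e_n\|>1)<\infty$, $\ \sum\mathbb E\|e_n'-\mu_n\|^2<\infty$, and $\{\mu_n\}\in\mathcal D(E)$.*

*Proof.* Suppose that the two series in (b) converge. By the Borel–Cantelli lemma, almost surely $e_n=e_n'$ for large $n$. Hence $\{e_n-\mu_n\}$ satisfies (E) with $a_n=e_n-e_n'$, $s_n=0$, $m_n=e_n'-\mu_n$ and $\mathcal F_n=\sigma(e_0,\dots,e_{n-1})$. If also $\{\mu_n\}\in\mathcal D(E)$, then $\{e_n\}$ satisfies (E), and Theorem 3.1 gives (a).

Conversely, assume (a). Taking $A=0$ and $\alpha_n=0$ shows that $\sum e_n$ converges almost surely. By Kolmogorov's three-series theorem, the two series in (b) converge.

Now let $A$ be linear and $m$-accretive, and take $x=0$, $\alpha_n=\beta_n=0$ and $\lambda_n\to\infty$. The iterates then depend linearly on the errors. They are almost surely bounded for the errors $e_n$ by (a), and for the errors $e_n-\mu_n$ by Theorem 3.1. So they are bounded for the errors $\mu_n$. The last assertion of Theorem 3.2 gives $\{\mu_n\}\in\mathcal D(E)$. ∎
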